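# Convergence and Failure of Artificial Diffusion in Optimal Control for Multi-phase Fluid Stokes Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planar Stokes equations with transported viscosity are controlled by a distributed force, and artificial diffusion is added to the transport equation. For controls in $L^2(0,T;V^*)$ the optimal values are shown to converge on every bounded Lipschitz domain, for every initial velocity of finite energy, and without the gradient penalty used by Kunisch and Lu. In this generality the control space is sharp. For every $0\le s<1$ a non-convex pentagon, an initial velocity in $L^2\setminus H^1$ and an initial viscosity of arbitrarily small contrast are constructed, for which the optimal values do not converge when the controls have spatial regularity $H^{-s}$. The case $s=0$ disproves an approximation property left open by Kunisch and Lu. The example does not cover smooth domains or initial velocities in $H^1$.

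*Key words and phrases.* multi-phase fluids, optimal control, artificial diffusion, gap phenomenon, corner singularities.

## 1. Introduction

This work concerns the limit $\epsilon\to0^+$ in the problem
$$\min J_s(\eta,u)=\frac12\|\eta-\tilde\eta\|^2_{L^2(Q)}+\frac\alpha2\|u\|^2_{L^2(V_{-s})},\tag{1.1}$$
subject to
$$\begin{cases}y_t-\operatorname{div}(\eta\nabla y)+\nabla p=u,\quad \operatorname{div}y=0,\\ y|_{\partial\Omega}=0,\quad y(0)=y_0,\\ \eta_t+y\cdot\nabla\eta=\epsilon\Delta\eta,\quad \eta(0)=\eta_0^\epsilon,\quad \eta|_{\partial\Omega}=m\ \text{ if }\epsilon>0.\end{cases}\tag{1.2}$$
Here $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $Q=(0,T)\times\Omega$, $\alpha>0$ and $\tilde\eta\in L^2(Q)$. The velocity is $y$, the viscosity is $\eta$, and $u$ is the control. The initial viscosities satisfy
$$0<m\le\eta_0^\epsilon\le M,\qquad \eta_0^\epsilon\to\eta_0^0=\eta_0\ \text{ in }L^2(\Omega).\tag{1.3}$$
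The spaces $V_{-s}$, $0\le s\le1$, interpolate between square integrable forces ($s=0$) and the dual $V^*$ of the energy space ($s=1$). We write $j_s^\epsilon$ for the infimum of $J_s$ over all weak solutions of (1.2). The case $\epsilon=0$ is the multi-phase problem.

Kunisch and Lu [12] introduced this regularization in order to derive optimality systems. For $s=1$, and with a positive multiple of $\|\nabla y\|^3_{L^3(Q)}$ added to the cost, they proved that the lower limit of the regularized values is the original value [12, Theorem 5.6]. For $s=0$ they obtained $j^0_0\le\liminf j_0^\epsilon$. They deduced equality from the hypothesis that some optimal solution is a strong limit of regularized solutions [12, Assumption 5.9]. They suspected that a gap may occur and left the hypothesis open.

We determine the exponents $s$ for which convergence holds for all data.

- For $s=1$, the values $j_1^\epsilon$ converge to $j_1^0$ without a penalty, for every initial velocity of finite energy.
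- For each $s<1$, there are data with $j_s^0=0<\inf_{0<\epsilon\le m}j_s^\epsilon$. One may take $\eta_0^\epsilon=\eta_0$, or suitable smooth approximations. In particular, Assumption 5.9 of [12] is false in general.

The second statement is the main result. Its example has a re-entrant corner and $y_0\notin H^1$. Such data are admitted in the existence theory of [12, Theorems 3.1 and 4.2], but not in the optimality system for $s=0$, which requires $y_0\in H^1$.

Section 2 fixes the notation and recalls some tools. Section 3 treats $s=1$ and gives a modified approximation which converges for every $s$. Section 4 constructs the gap.

We add some comments on related work. Weak solutions of the multi-phase system were constructed in [16], and related models are studied in [1, 6, 8, 14]. Artificial diffusion is also used for interface control in [2]. Convergence of regularized control problems is known for a passive scalar in a Stokes flow [10], and for mean-field dynamics with smooth interaction and sufficiently convex cost [4]. We know of no earlier example of a gap for (1.1).

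The recovery sequence in Section 3 is that of [12], and only its estimate is changed. In Section 4 each scale triggers the next, as in the echo cascades of [3]. The description of the flow near a boundary stagnation point by one scalar functional is in the spirit of [11]. No result of these two papers is used.

## 2. Preliminaries and Notations

Let $H$ and $V$ be the closures in $L^2$ and $H^1_0$ of the divergence free test fields. Let $\Pi$ be the projection onto $H$, and let $A$ be the Stokes operator. The space $V_{-s}$ is the dual of $D(A^{s/2})$. The norm of $L^2(\Omega)$ is $\|\cdot\|$, and $B_\varrho$ is the disc of radius $\varrho$ about $0$.

A weak solution has $y\in\mathcal W=L^2(V)\cap H^1(V^*)$ and $m\le\eta\le M$, with $\eta-m\in L^2(H^1_0)$ if $\epsilon>0$. The energy estimate bounds $\|y\|_{\mathcal W}$ in terms of $\|y_0\|$ and $\|u\|_{L^2(V^*)}$, uniformly in $\epsilon$. Optimal solutions exist by the direct method, as in [12].

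The following facts will be used.

- **Stability** (see the proof of [12, Theorem 3.2]). Let $y_n\rightharpoonup y$ in $\mathcal W$ and $0\le\epsilon_n\to0$. Let $\eta_n$ solve the scalar equation in (1.2), with initial values in $[m,M]$ converging in $L^2$. Then $\eta_n$ converges in $L^2(Q)$ to the solution $\eta$ of the transport equation. Indeed, weak limits solve that equation by Aubin's lemma. Its solution is unique and conserves $\|\eta-m\|$ by [7], while $\|\eta_n-m\|$ does not increase. Hence the convergence is strong.

- **Trajectories.** Extend $y$ by zero and let $\mathsf B$ be a planar Brownian motion. The theory of [7], applied for each Brownian path as in [13], gives an adapted, measure preserving flow
$$X_t(x)=x+\int_0^ty(\tau,X_\tau)\,d\tau+\sqrt{2\epsilon}\,\mathsf B_t .$$
If $\theta\ge0$ solves the scalar equation, with zero boundary values when $\epsilon>0$, then for Borel sets $G$
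$$\int_G\theta(t)\le\int\theta(0,x)\,\mathbb P\{X_t\in G,\ X_{[0,t]}\subset\bar\Omega\}\,dx,\qquad \|\theta(t)\|_\infty\le\frac{C}{\epsilon t}\int\theta(0).\tag{2.1}$$
For smooth $y$ these follow from the Feynman–Kac formula and Nash's estimate [15], and the general case follows by mollifying $y$. For $\epsilon=0$ one has $\theta(t)\circ X_t=\theta(0)$. The Minkowski and Sobolev inequalities give, for $1\le q<\infty$,
$$\Big\|\int_0^t|v(\tau,X_\tau)|\,d\tau\Big\|_{L^q(dx\otimes\mathbb P)}\le C_q\int_0^t\|\nabla v\|\,d\tau,\qquad v\in L^1(H_0^1).\tag{2.2}$$

- **Interior estimate** (cf. [17]). Call a divergence free field $v$ *caloric* if its vorticity solves the heat equation. If $v$ is caloric in $G=B(x,\varrho/2)$ during $(t-\varrho^2,t]$, then
$$\varrho|v(t,x)|+\varrho^2|\nabla v(t,x)|\le C\Big(\|v(t)\|_{L^2(G)}+\varrho^{-2}\int_{t-\varrho^2}^t\|v\|_{L^2(G)}\Big).\tag{2.3}$$
This follows from interior estimates for the heat equation and for $\Delta v=\nabla^\perp\operatorname{curl}v$, where $\nabla^\perp=(-\partial_2,\partial_1)$.

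## 3. Optimal Control in $L^2(V^*)$ Space

**Theorem 3.1.** *Let $\Omega$ be a bounded Lipschitz domain, let $y_0\in H$, and assume (1.3). Let $V^*$ carry any equivalent Hilbert norm. Then*
$$\lim_{\epsilon\to0^+}j_1^\epsilon=j_1^0 .$$
*Every sequence of optimal triples $(\eta^\epsilon,y^\epsilon,u^\epsilon)$ with $\epsilon\to0^+$ has a subsequence which converges strongly in $L^2(Q)\times L^2(V)\times L^2(V^*)$ to an optimal triple for $\epsilon=0$.*

*Proof.* Let $(\eta,y,u)$ solve (1.2) with $\epsilon=0$. Keep $y$, let $\hat\eta^\epsilon$ solve the regularized scalar equation, and put
$$\hat u^\epsilon=u+\operatorname{div}((\eta-\hat\eta^\epsilon)\nabla y).$$
Then $(\hat\eta^\epsilon,y,\hat u^\epsilon)$ solves (1.2). By stability, $\hat\eta^\epsilon\to\eta$ in measure. These functions are uniformly bounded, so dominated convergence gives $\hat u^\epsilon\to u$ in $L^2(V^*)$. Thus $\limsup j_1^\epsilon\le j_1^0$.

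It follows that optimal triples are bounded. Along a subsequence, $u^\epsilon$ and $y^\epsilon$ converge weakly and $\eta^\epsilon$ converges strongly. The limit $(\eta,y,u)$ solves (1.2) with $\epsilon=0$. By lower semicontinuity it is optimal and the values converge. Hence the norms of $u^\epsilon$ converge, and $u^\epsilon\to u$ strongly. Finally, $y^\epsilon-y$ solves the Stokes system with viscosity $\eta^\epsilon$ and force $u^\epsilon-u+\operatorname{div}((\eta^\epsilon-\eta)\nabla y)$, which tends to zero in $L^2(V^*)$. □

The proof is unchanged if the cubic penalty of [12] is added, provided the optimal value is finite.

**Corollary 3.2.** *Let the assumptions of Theorem 3.1 hold and let $0\le s\le1$. Replace the force in (1.2) by $u+g$, add $\frac{\alpha}{2\gamma}\|g\|^2_{L^2(V^*)}$ to $J_s$, and let $j_s^{\epsilon,\gamma}$ be the infimum over both forces. Then*
$$\lim_{\gamma\to0^+}\lim_{\epsilon\to0^+}j_s^{\epsilon,\gamma}=j_s^0 .$$

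*Proof.* Minimizing over the splittings $f=u+g$ gives the squared norm $\langle(A^s+\gamma A)^{-1}f,f\rangle$, which is equivalent to that of $V^*$. By Theorem 3.1 the inner limit is $j_s^{0,\gamma}\le j_s^0$. As $\gamma\to0^+$, the optimal $g$ tends to zero and the optimal $u$ stays bounded in $L^2(V_{-s})$. Stability and lower semicontinuity give $\liminf j_s^{0,\gamma}\ge j_s^0$. □

## 4. Optimal Control in $L^2(Q)$ and $L^2(V_{-s})$ Spaces

**Theorem 4.1.** *Let $0\le s<1$, $0<m<M$ and $T>0$. There exist a non-convex pentagon $\Omega$, data $y_0\in H\setminus V$ and $m\le\eta_0\le M$, and a weak solution $(\eta^*,y^*)$ of (1.2) with $\epsilon=0$ and $u=0$, with the following property.*

*Take $\eta_0^\epsilon=\eta_0$. For every $C_u>0$ there is $d>0$ such that every weak solution of (1.2) with $0<\epsilon\le m$ and $\|u\|_{L^2(V_{-s})}\le C_u$ satisfies*
$$\|\eta-\eta^*\|_{L^2(Q)}\ge d .$$
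*The same holds for a suitable family satisfying (1.3) and $\eta_0^\epsilon-m\in C_0^\infty(\Omega)$. Consequently, for $\tilde\eta=\eta^*$, every $\alpha>0$ and every $0\le s'\le s$,*
$$j^0_{s'}=0<\inf_{0<\epsilon\le m}j^\epsilon_{s'} .$$

The proof occupies Subsections 4.1–4.6. Rescaling $t$, $y$ and $\eta$, we may assume $m=1$.

The idea is as follows. A symmetric flow carries a sequence of thin viscous filaments toward the corner. A filament which comes very close to the corner excites the stronger, antisymmetric corner mode, and this moves the next filament sideways by much more than its width. In the solution $\eta^*$ each filament is thereby brought onto a course which hits the corner. Diffusion smears out the finest filaments, after which all the others miss the corner. Bounded controls are too weak to repair this.

### 4.1. The Stokes Operator at the Corner

Let $(\varrho,\varphi)$ be polar coordinates, and let $\omega_*\approx4.493$ be the root of $\tan\omega=\omega$ in $(\pi,3\pi/2)$. For $\omega>\omega_*$ close to $\omega_*$ put
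$$\Omega=\{|\varphi|<\omega/2\}\cap(-1,1)^2,\qquad \mathcal C=\{|\varphi|\le\pi/6,\ 0<\varrho\le1/2\}.$$

The singular exponents at a corner of angle $\omega$ are the roots of $\sin(\lambda\omega)=\pm\lambda\sin\omega$. For $0<k<1$, the equations $\sin z=\pm kz$ have no nonzero root with $\operatorname{Re}z\in\{0,\pi,2\pi\}$. Letting $k\to0$ shows that they have one root with $0<\operatorname{Re}z<\pi$ and two with $\pi<\operatorname{Re}z<2\pi$.

Hence, apart from $\lambda=1$, the four convex corners have no root with $0<\operatorname{Re}\lambda\le5/4$. At the origin there are two,
$$\lambda_1=1-\beta\in(1/2,\pi/\omega),\qquad \lambda_2=1-\delta .$$
Here $\delta\downarrow0$ as $\omega\downarrow\omega_*$, and we may assume $0.3<\beta\pm\delta<1/2$.

The corresponding Stokes flows are $Y_i=\nabla^\perp\psi_i$, with $\psi_i=\varrho^{1+\lambda_i}f_i(\varphi)$ and
$$f_1=\cos\tfrac{\beta\omega}2\cos((2-\beta)\varphi)-\cos\tfrac{(2-\beta)\omega}2\cos(\beta\varphi),$$
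$$f_2=\text{const}\cdot\Big(\sin((2-\delta)\varphi)-\tfrac{\sin((2-\delta)\omega/2)}{\sin(\delta\omega/2)}\sin(\delta\varphi)\Big),\qquad f_2'(0)=1 .$$
Under reflection in the $x_1$-axis, $Y_1$ is antisymmetric and $Y_2$ is symmetric. We have $f_1(0)>0$ and $f_1''(\omega/2)=-2\lambda_1(\cos\omega+\cos\lambda_1\omega)>0$. As $\delta\to0$, $f_2$ tends smoothly to a positive multiple of $\sin2\varphi-2\varphi\cos\omega_*$. Therefore, for small $\delta$,
$$f_2(\varphi)\asymp\varphi(\omega/2-\varphi)^2\quad\text{on }[0,\omega/2].\tag{4.1}$$
Write $\psi=\psi_2$ and $K=\nabla Y_1:\nabla Y_2$. Then $|K|\le C\varrho^{-\beta-\delta}$, and $K\asymp\varrho^{-\beta-\delta}$ for $\varphi$ near $\omega/2$.

We use the classical corner expansion for the Stokes system in a polygon ([5], see also [9, Chapter 7]). With the roots found above, it states that every $v\in D(A)$ has the form
$$v=\ell_1(v)Y_1+\ell_2(v)Y_2+v^R,\tag{4.2}$$
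$$|\ell_i(v)|+\|v^R\|_{H^2}\le C\|Av\|,\qquad \|v^R\|_{H^{9/4}}\le C\|Av\|_{H^{1/4}} .$$
The root $\lambda=1$ contributes only a constant pressure, since $\tan\omega\ne\omega$.

Write $\ell_i(v)=(Av,\zeta_i)$ with $\zeta_i\in H$. The field $\zeta_i$ has the symmetry of $Y_i$. Its vorticity is harmonic, because $\ell_i$ vanishes on test fields. Fix a radial cut-off $\chi$, equal to $1$ in $B_1$ and supported in $B_2$.

**Lemma 4.2.** *Put $\beta_1=\beta$ and $\beta_2=\delta$. For $0<t\le1$ and $\gamma>\beta_i$,*
$$(A^\gamma e^{-tA}\zeta_i,\zeta_i)\asymp t^{\beta_i-\gamma},\qquad \|(1-e^{-tA})\zeta_i\|\le Ct^{\beta_i/2}.$$
*Moreover $\zeta_1=c_1\nabla^\perp(\varrho^\beta f_1)+O(1)$ with $c_1\ne0$.*

*Proof.* The remainder $v^R$ vanishes on two non-parallel sides, so $\|v^R\|_{L^2(\Omega\cap B_\varrho)}\le C\varrho^2\|Av\|$. Since $Y_1$ and $Y_2$ are orthogonal on $\Omega\cap B_\varrho$,
$$|\ell_i(v)|\le C\varrho^{\beta_i-2}\|(1+\varrho^2A)v\| .$$
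The field $v=\nabla^\perp(\chi(x/\varrho)\psi_i)$ shows that this is sharp. If $\mathfrak m_i$ is the spectral measure of $\zeta_i$, we obtain for large $l=\varrho^{-2}$
$$\int\frac{\lambda^2}{(\lambda+l)^2}\,d\mathfrak m_i\asymp l^{-\beta_i}.$$
The upper bound gives $\mathfrak m_i([l,\infty))\le Cl^{-\beta_i}$. Hence, for a fixed large $n$, at least half of the integral comes from $[l/n,nl]$, and $\mathfrak m_i([l/n,nl])\ge C^{-1}l^{-\beta_i}$. Both semigroup estimates follow.

The last assertion is the usual dual singular function formula. The field $\tilde\zeta=\nabla^\perp(\chi(4x)\varrho^\beta f_1)\in H$ solves the Stokes system away from $0$, with a smooth force $g$ supported in an annulus. Fields vanishing near $0$ are dense in $V\cap H^2$, as one sees by cutting off the stream function. So $\tilde\zeta-A^{-1}\Pi g$ is orthogonal to $A(V\cap H^2)$. It is antisymmetric, and it is nonzero because $\tilde\zeta\notin H^1$. It is therefore a multiple of $\zeta_1$. Finally, $D(A)\subset L^\infty$. □

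**Scales.** Put $\nu=1/300$ and $\iota=\nu/100$. For small $t>0$ define
$$h=t^{1/(2P-2)},\quad R=h\sqrt t=h^P,\quad r=h^NR,\quad a=h^{N/5},\quad \mu=ar^{2-\beta},\quad b=\mu R^\beta .$$
Unless an argument is shown, these are evaluated at $t$.

The notation $F\lessapprox G$ means $F\le Ch^{-j}G$, with a numerical exponent $j$ independent of $N,P,\delta$. It is used finitely often. The parameters are chosen in the following order:

1. $N$ is large compared with all these exponents $j$.
2. $P\ge N/\iota^2$ is so large that $t^{1-s}\le h^{10N}$.
3. $\delta$ is so small that $r^{-\delta}\le h^{-\iota}$.

Constants $C$ may depend on these parameters, on $M$, $T$ and on $C_u$. Note that
$$h^{N\beta}\le a,\qquad h^{-N/10}r^2\le b,\qquad h^{2N}R^2\le b\le h^NR^2 .\tag{4.3}$$
As powers of $t$, the quantities $R$ and $b$ have exponents within $\iota$ of $1/2$ and $1$. The quantities $\mu r^{-\delta}$ and $h^{-\iota}\mu$ have exponents greater than $3/4$.

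We choose
$$y_0=A^\sigma\zeta_2,\qquad \sigma=\frac{\delta(P-2)}{2P-2}<\frac\delta2,\qquad \bar y(t)=e^{-tA}y_0,\qquad W(t)=Ae^{-tA}\zeta_1 .$$
By the bounds on $\mathfrak m_2$, we have $y_0\in H\setminus V$.

**Lemma 4.3.** *We have $\bar y=c(t)Y_2+y^R$ with $c(t)\asymp R^\delta/t$. The function $\Lambda(t)=\|\nabla y^R(t)\|_\infty$ satisfies $\Lambda\le Ct^{\sigma'-1}$ for some $\sigma'>0$. Furthermore,*
$$|\nabla y^R|\le C|x|^{1/4}t^{-9/8},\qquad |\nabla\bar y|\le C|x|^{-2}\ \text{ in }\mathcal C,\tag{4.4}$$
$$|y^R\cdot\nabla\psi|\le C|\psi|\sup_{\Omega\cap B_{|x|}}|\nabla y^R|\quad\text{for }|x|\le1/2 .\tag{4.5}$$
*The field $z=e^{-tA}\zeta_1$ and its derivative $-W$ satisfy*
$$|z|/|x|+|\nabla z|\le C\big(|x|^{-\beta}t^{\beta-1}+|x|^{1/4}t^{\beta/2-9/8}\big),\tag{4.6}$$
$$\int_0^1\sup_{\mathcal C\cap B_\varrho}\big(|W\cdot\nabla\psi|+|x||\nabla(W\cdot\nabla\psi)|\big)dt\le C\varrho^{\beta-\delta}.\tag{4.7}$$

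*Proof.* By symmetry $\ell_1(\bar y)=0$, and Lemma 4.2 gives the size of $c=\ell_2(\bar y)$. It also gives
$$\|y^R\|_{H^{2+\gamma}}\le Ct^{\delta/2-\sigma-1-\gamma/2},\qquad 0\le\gamma\le1/4 .$$
We have $H^{9/4}\subset C^{1,1/4}$, and the gradient of a remainder in (4.2) then vanishes at $0$. This proves the bounds on $\nabla y^R$. The same argument proves (4.6). Inequality (4.5) follows from (4.1), because $y^R$ vanishes on the two sides and its second component vanishes on the $x_1$-axis.

The field $Z(t)=e^{-t_+A}\zeta_2$ is caloric for all real $t$, and $\|Z(t)-Z(t+\tau)\|\le C\min(1,\tau^{\delta/2})$. Hence the formula
$$\bar y(t)=\text{const}\cdot\int_0^\infty\tau^{-1-\sigma}\big(Z(t)-Z(t+\tau)\big)d\tau$$
extends $\bar y$ to a caloric field which is bounded in $L^2$. Now (2.3) gives the second bound in (4.4).

Likewise $W$, extended by zero, is caloric, and $\|W\|\le Ct^{\beta/2-1}$. By (2.3), $|x||W|+|x|^2|\nabla W|\le Ct^{\beta/2-1}$ in $\mathcal C$. For $|x|\le\sqrt t$, the expansion (4.2) improves the right side to $C|x|^{2-\beta}t^{\beta-2}$. Integrating in $t$ and summing over dyadic annuli gives (4.7). □

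### 4.2. A-priori Estimates

Let $S(t)=\int_0^tc\asymp R^\delta$ and $t_k=4^{-k}$. A subscript $k$ on $h,R,r,a,\mu,b$ means evaluation at $t_k$. Put
$$\hat R_k=(\delta S(t_k))^{1/\delta}\asymp R_k,\qquad U_k=B(\hat R_ke_1,\hat R_k/4).$$
Fix $k_0$ so large that $t_{k_0}\le T$, that $\sum_{k\ge k_0}a_k\le M-1$, and that the concentric doubles of the discs $U_k$, $k\ge k_0$, lie in $\mathcal C$. An initial viscosity $1+\sum_{k\ge k_0}\theta_k^0$ is called *admissible* if
$$0\le\theta_k^0\le a_k1_{U_k},\qquad \int\theta_k^0\le a_kr_k^2 .$$

In this subsection and the next, $(\eta,y,u)$ is any weak solution with an admissible initial viscosity, $0\le\epsilon\le1$ and $\|u\|_{L^2(V_{-s})}\le C_u$. The time $t$ is small. **All constants and smallness thresholds are uniform over these solutions.**

Write $\eta=1+\theta=1+\sum\theta_k$, where the *level* $\theta_k$ solves the scalar equation with initial value $\theta_k^0$. Thus $0\le\theta_k\le a_k$ and $\int\theta_k\le a_kr_k^2$. A quantity is *negligible* if it is $O(h^j)$ for every $j$. Sets of trajectories are measured by $dx\otimes\mathbb P$.

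Put
$$\bar R=h^{-3}R,\qquad \mathcal F_t=\mathcal C\setminus B_{\bar R},\qquad \mathcal N_t=\Omega\setminus\mathcal F_t,\qquad w=y-\bar y .$$
The central quantity is
$$\kappa(t)=c(t)\int_{\mathcal N_t}\theta(t)K\,dx .$$

**Lemma 4.4.** *For $\tau\le t$, $\varrho\ge\bar R$ and $1\le q<\infty$,*
$$\|\theta(\tau)\|_{L^q(\Omega\setminus(\mathcal C\setminus B_\varrho))}\le C_q(\varrho/R)^{2/q+1/4}ar^{2/q}.\tag{4.8}$$
*Moreover,*
$$\int_0^t\|\nabla w\|\lessapprox ar .\tag{4.9}$$

*Proof.* We have $\int_0^t\|\nabla y\|\le C\sqrt t$. By (2.2) and the Gaussian tail of $\mathsf B$, outside a negligible set the trajectories move by at most $Ch^{-1}\sqrt t=Ch\bar R$. By (2.1), the levels with $\hat R_k\ge2\varrho$ therefore remain in $\mathcal C\setminus B_\varrho$ up to a negligible mass. For the other levels we sum $\|\theta_k\|_{L^q}\le a_kr_k^{2/q}$. This gives (4.8).

Splitting at $|x|=r$ and using Hölder's inequality, we deduce
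$$\||x|^{-\gamma}\theta(\tau)\|_{L^q(\mathcal N_t)}\lessapprox ar^{2/q-\gamma},\qquad 0\le\gamma<2/q .\tag{4.10}$$
On $\mathcal N_t$ use $|\nabla\bar y|\le Ct^{-1}|x|^{-\delta}$. On $\mathcal F_t$ use (4.4) and (4.8) on dyadic annuli. The result is
$$\|\theta(t)\nabla\bar y(t)\|\lessapprox \frac{ar}t+\sum_{\varrho\ge\bar R}\varrho^{-2}(\varrho/R)^{5/4}ar\lessapprox\frac{ar}t .$$

Now $w(0)=0$ and $w_t-\operatorname{div}(\eta\nabla w)=\operatorname{div}(\theta\nabla\bar y)+u$ in $V^*$. Since $\|A^{s/2}w\|\le\|w\|^{1-s}\|\nabla w\|^s$, the energy estimate gives
$$\int_0^t\|\nabla w\|^2\le C\int_0^t\|\theta\nabla\bar y\|^2+Ct^{1-s}\lessapprox a^2r^2/t .$$
Here we used that $a^2r^2/t=h^{12N/5+2}$ is a positive power of $t$. This proves (4.9). □

In particular, (4.10) gives $|\kappa|\lessapprox\mu/t$, so $\kappa$ is integrable.

**Lemma 4.5.** *On $(0,t)$ we have $w=w^\kappa+w^u+w'+w''$, where*
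$$w^\kappa(\tau)=-\int_0^\tau W(\tau-\tau')\kappa(\tau')\,d\tau',\qquad \int_0^t\|\nabla w^u\|\le Ch^{5N}\sqrt t,$$
$$\int_0^t|w'(\tau,x)|\,d\tau\le\int\frac{\rho(x')}{|x-x'|}\,dx'\quad\text{with }\rho\ge0,\ \int\rho\lessapprox ar^2,$$
$$\int_0^t\ \sup_{x\in\mathcal C,\ r\le|x|\le\bar R/4}|x||w''|\,d\tau\lessapprox ab .$$

*Proof.* Let $F=\theta\nabla y$. Let $w^u$ and $w^F$ solve the Stokes system with viscosity $1$, zero initial value, and forces $u$ and $\operatorname{div}F$ respectively. The bound on $w^u$ is the energy estimate just used.

Split $F=F^n+F^f$ according to $\Omega=\mathcal N_t\cup\mathcal F_t$, and let $p=1/(1-\delta)$. We claim that
$$\int_0^t\|F^n\|_{L^p}\lessapprox ar^2,\qquad \int_0^t\Big|\int F^n:\nabla Y_1-\kappa\Big|\lessapprox a\mu,\qquad \int_0^t\!\!\int\frac{|F^f|}{|x|^2}\lessapprox\frac{ar^2}t .\tag{4.11}$$
At time $\tau$, the field $F^n$ has three parts.

- The part $\theta\nabla w$. By Hölder's inequality, (4.9) and (4.10), it contributes $\lessapprox a^2r^2$ and $\lessapprox a\mu$ to the first two integrals.
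- The part $\theta\nabla\bar y$ on $\mathcal N_\tau$. Its $L^p$ norm is $\lessapprox(ar^2)(\tau)/\tau$. Its pairing with $\nabla Y_1$ is $\kappa(\tau)$, up to the term containing $y^R$. By (4.4) and (4.10), that term is $\lessapprox(\mu r^{1/4})(\tau)\tau^{-9/8}\le(a\mu)(\tau)/\tau$.
- The part $\theta\nabla\bar y$ on $\mathcal N_t\cap\mathcal F_\tau$. Use (4.4), and (4.8) at time $\tau$, on dyadic annuli. The $L^p$ norm is $\lessapprox ah^{2N}(R/R(\tau))^{1/4}$. Since $\beta>1/4$, the pairing with $\nabla Y_1$ is $\lessapprox(ar^2R^{-2-\beta})(\tau)$.

Integration in $\tau$ gives the first two bounds. By (4.4), (4.8) and (4.9), the third integral is
$$\lessapprox\sum_{\varrho\ge\bar R}\Big(t\varrho^{-4}(\varrho/R)^{9/4}ar^2+\varrho^{-2}(\varrho/R)^{5/4}a^2r^2\Big)\lessapprox ar^2/t .$$

Next we argue by duality. Let $\|g\|=1$ with $g$ supported in $B_{\bar R/2}$, and put $z(\tau)=e^{-\tau A}\Pi g$. Then
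$$(w^F(\tau),g)=-\int_0^\tau\!\!\int F(\tau'):\nabla z(\tau-\tau')\,dx\,d\tau',\qquad \ell_1(z(\tau))=(W(\tau),g).$$
By (4.2), the gradient of $z-\ell_1(z)Y_1$ is $O(\tau^{-1})$ in $L^{3/(2\delta)}$. In $L^2$ it is $O(\tau^{\beta/2-1})$. By interpolation, its $L^{1/\delta}$ norm is integrable in $\tau$.

Outside $B_{\bar R/2}$ the field $\Pi g$ has no vorticity. So $z$, extended constantly to negative times, is caloric there, and (2.3) gives $|\nabla z|\le C|x|^{-2}$ in $\mathcal F_t$. With (4.11) and (4.3) we obtain
$$\int_0^t\|w^F-w^\kappa\|_{L^2(\Omega\cap B_{\bar R/2})}\lessapprox ar^2+t^{\beta/2}a\mu\lessapprox ab .$$

Let $w'$ solve the Stokes system in the whole plane with force $\operatorname{div}F^n$ and zero initial value. The gradient of the Oseen kernel is bounded by $C(|x|+\sqrt\tau)^{-3}$. This gives the stated bound on $w'$, with $\rho=C\int_0^t|F^n|\,d\tau$. By Young's inequality it also gives $\int_0^t\|w'\|\lessapprox ar^2$.

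Finally, $w''=w^F-w^\kappa-w'$, extended by zero to negative times, is caloric in $\Omega\cap B_{\bar R}$. Apply (2.3) on the $O(\log(1/h))$ dyadic annuli between $r$ and $\bar R/4$. □

### 4.3. Estimates for the Trajectories

We repeatedly use the following consequence of $0\le\theta_k\le a_k$. For $0<\gamma\le1$,
$$\int_G\theta_k\le\gamma a_kr_k^2\quad\Longrightarrow\quad\int_G\theta_k|K|\le C\gamma^{3/4}\mu_kr_k^{-\delta}.\tag{4.12}$$
Call level $k$ *fine* if $t_k<h^{2\nu}t$, *coarse* if $t_k>C_0t$, and *intermediate* otherwise. The constant $C_0\ge1$ is fixed in the next proof. By (4.12),
$$\sum_{\rm fine}\int\theta_k|K|\le Ch^{3\nu/2}\mu r^{-\delta}.\tag{4.13}$$

**Lemma 4.6.** *We have $|\kappa(t)|\le Ch^{-\iota}\mu/t$. If the condition*
$$\sqrt{\epsilon t}\le h^{N/2}R\tag{4.14}$$
*fails, then $|\kappa(t)|\le Ch\mu/t$. If it holds, then*
$$\sum_{\rm coarse}\int_{\mathcal N_t}\theta_k(\tau)|K|\le Ch\mu\qquad(\tau\le t).\tag{4.15}$$

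*Proof.* The levels with $\hat R_k\ge2\bar R$ contribute negligibly on $\mathcal N_t$. The others have total mass $\lessapprox ar^2$. If (4.14) fails, Nash's estimate bounds their integral against $|K|$ by
$$\lessapprox ar^2(\epsilon t)^{-(\beta+\delta)/2}\lessapprox h^{N\beta/2}\mu .$$

Assume (4.14). By (2.2) and (4.9), outside a negligible set,
$$\int_0^t|w(\tau,X_\tau)|\,d\tau\lessapprox ar,\qquad \sup_{\tau\le t}\sqrt{2\epsilon}|\mathsf B_\tau|\lessapprox h^{N/2}R .\tag{4.16}$$
Also $|\bar y(\tau,x)|\le C(c(\tau)R^{-\delta}+\Lambda(\tau))(|x|+R)$, and the coefficient has bounded integral over $(0,t)$. Gronwall's inequality, applied in both time directions, gives
$$|X_\tau|+R\asymp|x|+R\qquad(\tau\le t).\tag{4.17}$$
For $C_0$ large, the coarse levels thus stay outside $B_R$ up to a negligible mass. Their contribution is $\lessapprox ar^2R^{-\beta}\le a\mu$, which proves (4.15). Summing (4.12) over the other levels and using $c(t)r^{-\delta}\le Ch^{-\iota}/t$ gives the bound on $\kappa$. □

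The next lemma shows that $\kappa$ and the Brownian motion determine the streamline on which a particle arrives. Put
$$\tau_0=ht,\qquad \Gamma=R\sqrt{\epsilon t},\qquad \bar b=h^{-5\iota}(b+\Gamma).$$
For $\tau\ge\tau_0$, let $\xi$ solve $\dot\xi=-c(\tau)\xi_+^{1-\delta}$ with $\xi(\tau_0)=(X^1_{\tau_0})_+$. Explicitly,
$$\xi(\tau)^\delta=\big(\xi(\tau_0)^\delta-\delta(S(\tau)-S(\tau_0))\big)_+ .\tag{4.18}$$

**Lemma 4.7.** *Assume (4.14). There is an exceptional set of measure at most $h^2r^2$, outside which the following holds. Let a trajectory start at $x\in U_k$, with $k$ intermediate, and stay in $\bar\Omega$ up to time $t$. Suppose that $|\psi(x)|\le h^\iota\bar b$ or $|\psi(X_t)|\le h^\iota\bar b$.*

*(i) We have $X_{\tau_0}=x+o(R_k)$. Each of $|\psi(x)|$ and $|\psi(X_{\tau_0})|$ is at most $C$ times the other, plus $C(h^{1/2}\bar b+h^{-2\iota}\Gamma)$.*

*(ii) With the constant $c_2=-c_1\beta f_1(0)\neq0$,*
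$$\psi(X_t)=\psi(X_{\tau_0})+c_2\int_{\tau_0}^t\kappa\,\xi^{\beta-\delta}d\tau+\sqrt{2\epsilon}\int_{\tau_0}^t\xi^{1-\delta}d\mathsf B^2+O(h^{10\nu}\bar b).\tag{4.19}$$

*Proof.* The first assertion follows from (4.16) and the bound on $\bar y$, since $\tau_0/t_k\to0$. By (4.17) the trajectory stays in a disc $B_{C_1R}$. Define
$$\mathcal T=\{x\in\bar\Omega\cap B_{C_1R}:|\psi|\le\bar b\},\qquad \mathcal T'=(\mathcal T\cap\mathcal C)\setminus B_{2r}.$$
By (4.1), $|\nabla\psi|^2\le C|x|^{-\delta}|\psi|$ outside the cone, and $|x_2|^2\le C|\psi|$ for $x_1\ge0$. Hence
$$|\nabla\psi|\lessapprox\sqrt{\bar b}\ \text{ on }\mathcal T\setminus\mathcal T',\qquad |\nabla\psi-(x_1)_+^{1-\delta}e_2|\lessapprox\sqrt{\bar b}\lessapprox h^{N/4}R\ \text{ on }\mathcal T .\tag{4.20}$$

*Step 1: the equation for $\psi$.* Extend $f_2$ smoothly and periodically, and apply Itô's formula to $\tilde\psi=(1-\chi(x/r))\psi$. This function differs from $\psi$ by $O(hb)$. Put $\Phi=w^\kappa\cdot\nabla\psi$. We claim that, while $X\in\mathcal T$,
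$$d\tilde\psi(X)=q\,\tilde\psi(X)\,d\tau+1_{\mathcal T'}(X)\Phi(\tau,X)\,d\tau+d\mathcal M+d\mathcal E,\qquad \int|d\mathcal E|\le Ch\bar b .\tag{4.21}$$
Here $d\mathcal M=\sqrt{2\epsilon}\,\nabla\tilde\psi(X)\cdot d\mathsf B$ and $|q|\le C\sup_{\Omega\cap B_{C_1R}}|\nabla y^R|$.

Outside $B_{2r}$ we have $Y_2\cdot\nabla\psi=0$, and $q$ comes from (4.5). The terms collected in $\mathcal E$ are the following.

- The field $\bar y$ inside $B_{2r}$ contributes $\lessapprox r^2$.
- The Itô correction contributes $\lessapprox\epsilon t\le h^{N/2}\Gamma$.
- On $\mathcal T\setminus\mathcal T'$, the field $w$ contributes $\lessapprox ar\sqrt{\bar b}\le a\bar b$, by (4.16) and (4.20).
- On $\mathcal T'$, the fields $w''$ and $w^u$ contribute $\lessapprox ab$, by Lemma 4.5 and (2.2).

It remains to treat $w'$ on $\mathcal T'$. The part of $\mathcal T'$ with $|x|\asymp\varrho$ lies in a rectangle of length $C\varrho$ and width $C\bar b\varrho^{\delta-1}$, and there $|\nabla\psi|\le C\varrho^{1-\delta}$. Summation over dyadic $\varrho$ gives
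$$\sup_{x'}\int_{\mathcal T'}\frac{|\nabla\psi(x)|}{|x-x'|}\,dx\le C\bar b\log^2(1/h).$$
Hence $\int_0^t\int_{\mathcal T'}|w'\cdot\nabla\psi|\lessapprox ar^2\bar b$. The flow preserves measure. So the trajectories on which this term contributes more than $h\bar b$ have measure $\lessapprox ar^2$. We put them into the exceptional set, together with finitely many negligible sets. This proves (4.21).

*Step 2: confinement.* By (4.7) and Lemma 4.6, for $\tau\le t$,
$$\int_0^\tau\sup_{\mathcal C\cap B_\varrho}\big(|\Phi|+|x||\nabla\Phi|\big)\le Ch^{-2\iota}(\varrho/R)^{\beta-\delta}(\tau/t)^{3/4}b .\tag{4.22}$$
The quadratic variation of $\mathcal M$ is at most $Ch^{-2\iota}\Gamma^2$. By the exponential martingale inequality, $\sup|\mathcal M|\le h^{-2\iota}\Gamma$ outside a negligible set. Also $\int_0^t|q|\le C$.

Apply Gronwall's inequality to (4.21), forward from $0$ or backward from $t$. It gives $|\psi(X)|\le Ch^\iota\bar b$ up to the first exit from $\mathcal T$. Hence there is no exit, and (4.21) holds on $[0,t]$. The same inequality on $[0,\tau_0]$ proves (i).

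*Step 3: comparison with the axis.* By (4.4),
$$\int_{\tau_0}^t\sup_{\Omega\cap B_{C_1R}}|\nabla y^R|\le CR^{1/4}\tau_0^{-1/8}=Ch^{1/8}.$$
So the term with $q$ contributes $O(h^{1/8}\bar b)$ on $[\tau_0,t]$. Together with (4.16) and (4.20), this also shows that $X^1$ satisfies the integral equation of $\xi$ up to $O(h^{1/8}R)$. The right side of that equation is nonincreasing in $\xi$. Therefore $|X^1-\xi|\le Ch^{1/8}R$.

By (4.20) and the martingale inequality, we may now replace $d\mathcal M$ by $\sqrt{2\epsilon}\,\xi^{1-\delta}d\mathsf B^2$. The error is at most $h^{1/8-2\iota}\Gamma$ outside a negligible set.

Next we replace $1_{\mathcal T'}(X)\Phi(\tau,X)$ by $\Phi(\tau,\xi e_1)$, understood as zero when $\xi=0$. Let $\varrho_1=Ch^{1/8}R$ with $C$ large. When $\xi\le\varrho_1$, bound both terms by the supremum of $|\Phi|$ on $\mathcal C\cap B_{2\varrho_1}$. When $\xi>\varrho_1$, we have $X\in\mathcal T'$ and use the gradient bound in (4.22) on dyadic annuli. The total error is at most
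$$Ch^{(\beta-\delta)/8-2\iota}b\le h^{10\nu}b .$$

*Step 4: the main term.* Put $e(\tau)=\int_0^\tau e^{-(\tau-\tau')A}\zeta_1\kappa(\tau')\,d\tau'$, so that $w^\kappa=\partial_\tau e-\kappa\zeta_1$. By Lemma 4.2,
$$-(\zeta_1\cdot\nabla\psi)(\xi e_1)=c_2\xi^{\beta-\delta}+O(\xi^{1-\delta}).$$
The remainder contributes $O(hb)$.

Let $\Psi=e\cdot\nabla\psi$. For $\tau_0\le\tau\le t$ and $|x|\le CR\le\sqrt{\tau_0}$, estimate (4.6) and Lemma 4.6 give
$$|\Psi|+R|\nabla\Psi|\le Ch^{-\iota}\mu t^{\beta-1}R^{2-\beta-\delta}\le h^{1/2}b .$$
The time singularities in (4.6) are integrable because $\beta>1/4$. Since $\xi$ is monotone and $O(R)$, integration by parts gives $\int(\partial_\tau\Psi)(\tau,\xi e_1)\,d\tau=O(h^{1/2}b)$. This proves (4.19). □

### 4.4. A Solution of the Original System

Let $Z_k=B(r_ke_2,r_k/10)$, and let $K^\pm$ be the positive and negative parts of $K$.

**Lemma 4.8.** *Consider a solution as in Subsection 4.2 with $\epsilon=0$, and let $h^{2\nu}t\le t_k\le t$. Outside a negligible set, the trajectories with $X_{t_k}\in Z_k$ satisfy*
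$$X_0=\hat R_ke_1+o(R_k),\qquad \int_0^tc\,K^-(X)\,d\tau\le Cr_k^{-\beta}.$$
*If $2t_k\le t$, then they also satisfy, uniformly as $t\to0$,*
$$r_k^\beta\int_{t_k}^{2t_k}c\,1_{\mathcal N_\tau}(X)K^+(X)\,d\tau\to\infty .$$

*Proof.* Introduce the time $\varsigma=\int_{t_k}^\tau c|X|^{-\delta}$. In polar coordinates,
$$d\varphi=(2-\delta)f_2(\varphi)\,d\varsigma+d\mathcal E_1,\qquad d\log\varrho=-f_2'(\varphi)\,d\varsigma+d\mathcal E_2 .\tag{4.23}$$
As long as $\varrho\ge C^{-1}r_k$, the errors have total variation $o(1)$. This follows from (4.16) and $|y^R|\le\Lambda|x|$.

On bounded $\varsigma$-intervals, $X/r_k$ is therefore uniformly close to a trajectory of $Y_2$. On such an interval $S$ changes by $O(r_k^\delta)=o(R_k^\delta)$, so that $\tau=(1+o(1))t_k$. Note also that
$$c\,K(X)\,d\tau=\varrho^{-\beta}K(X/|X|)\,d\varsigma .$$

Backward in time, the angle reaches a neighbourhood of $0$ after bounded $|\varsigma|$, and $0$ is attracting. Thus $|\varphi|\le Ce^{\varsigma}+o(1)$ and $\varrho\ge C^{-1}r_ke^{|\varsigma|/2}$ for $\varsigma\le0$. In particular, the assumed lower bound on $\varrho$ persists, and $\int_0^{t_k}c|K|\le Cr_k^{-\beta}$. Moreover,
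$$d\varrho^\delta=-\delta f_2'(\varphi)c\,d\tau+\delta\varrho^\delta d\mathcal E_2,\qquad f_2'(0)=1 .$$
Integration gives $|X_0|^\delta=(1+o(1))\delta S(t_k)$. This proves the assertion on $X_0$.

Forward in time, the angle is nondecreasing up to $o(1)$. After bounded $\varsigma$ it enters, and never leaves, a neighbourhood of $\omega/2$ in which $f_2'\le0$ and $K>0$. Again the lower bound on $\varrho$ persists. The bound on $K^-$ follows.

For the unperturbed system, (4.1) and the conservation of $\psi$ give $\omega/2-\varphi\asymp1/\varsigma$ and $\varrho\asymp r_k\varsigma^{2/(2-\delta)}$ for large $\varsigma$. Since $2\beta<2-\delta$, the integral $\int^\infty\varrho^{-\beta}d\varsigma$ diverges. Comparison on an arbitrarily long bounded interval proves the last assertion. □

Define the open sets
$$D_k=\{x\in\Omega:\ b_k<|\psi(x)|<h_k^{-3\iota}b_k\}.$$

**Proposition 4.9.** *There are an admissible $\eta_0$, a solution $(\eta^*,y^*)$ of (1.2) with $\epsilon=0$ and $u=0$, and an index $k_1$, such that for all $n\ge k_1$*
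$$\int_{\Omega\setminus D_n}\theta_n^0\le h_n^2a_nr_n^2,\qquad \int_{h_nt_n}^{t_n}|\kappa^*|\ge\mu_n .\tag{4.24}$$
*Here $\kappa^*$ is the function $\kappa$ of this solution.*

*Proof.* Take a closed ball of $\mathcal W$ containing the solutions of all unforced Stokes systems with initial value $y_0$ and viscosity in $[1,M]$. It is convex and compact in $L^2(Q)$. For $y$ in this ball, with deterministic flow $X$, put
$$\theta_k^0=a_k1_{E_k},\qquad E_k=U_k\cap X_{t_k}^{-1}(Z_k).$$
These data are admissible. Transport them by $y$, and solve the Stokes system with the resulting viscosity.

This map of the ball into itself is continuous. Indeed, convergence of the velocities implies convergence of the flows in measure [7], hence convergence of each $1_{E_k}$ in $L^1$, and then stability applies. Schauder's theorem gives a fixed point $y^*$. By Lemma 4.8, $|E_k|\ge r_k^2/50$ for large $k$.

Let $t=t_n$ with $n$ large. Consider $x\in E_n$ outside the exceptional set of Lemma 4.7, chosen to contain the negligible set of Lemma 4.8. Since $|\psi(X_t)|\le hb$, Lemma 4.7 applies with $\Gamma=0$. We have $\xi(\tau_0)=(1+o(1))\hat R_n$. So (4.18) gives $\xi\le CR$ throughout, and $\xi\ge C^{-1}R$ for $\tau\le t/2$.

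We estimate $I=\int_{\tau_0}^t\kappa^*\xi^{\beta-\delta}$ level by level.

- By (4.13) and (4.15), the fine and coarse levels contribute $o(\mu R^{\beta-\delta})$.
- By Lemma 4.8, applied at time $\max(t,t_k)$, the negative parts of the intermediate levels total at most $C\mu R^{\beta-\delta}$. Negligible sets are covered by (4.12).
- The positive part of level $n+1$ on $[t/4,t/2]$, divided by $\mu R^{\beta-\delta}$, tends to infinity.

Hence $I/(\mu R^{\beta-\delta})\to\infty$, uniformly in $x$. This gives the second inequality in (4.24), and also $I/b\to\infty$. On the other hand, $I\le Ch^{-2\iota}b$ by Lemma 4.6. Parts (i) and (ii) of Lemma 4.7 now give $b<|\psi(x)|<h^{-3\iota}b$. Thus $x\in D_n$, which proves the first inequality. □

### 4.5. Estimate for the Approximated System

**Proposition 4.10.** *Consider admissible initial viscosities which satisfy*
$$\int_{\Omega\setminus D_k}\theta_k^0\le h_ka_kr_k^2\qquad(k\ge k_1).\tag{4.25}$$
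*There is $t_*>0$ such that every corresponding solution with $0<\epsilon\le1$ and $\|u\|_{L^2(V_{-s})}\le C_u$ satisfies*
$$|\kappa(t)|\le h^\nu\mu/t\qquad(0<t\le t_*).\tag{4.26}$$
*The time $t_*$ does not depend on $\epsilon$ or on the solution.*

*Proof.* For fixed $\epsilon>0$, condition (4.14) fails at all sufficiently small times. There (4.26) holds by Lemma 4.6. The function $\kappa$ is continuous for $t>0$. It therefore suffices to prove the following: if $t$ is below a uniform threshold and (4.26) holds on $(0,t]$, then it holds strictly at $t$. By Lemma 4.6 we may assume (4.14).

Let $k$ be intermediate and let $G=\{|\psi|\le hb\}$. We claim that
$$\int_G\theta_k(t)\le Ch^{4\nu}a_kr_k^2 .\tag{4.27}$$
By (2.1) and (4.25), and since $h^2r^2\le hr_k^2$, it is enough to consider non-exceptional trajectories starting in $U_k\cap D_k$ and staying in $\bar\Omega$. They satisfy $|\psi(x)|\le h^\iota\bar b$, so Lemma 4.7 applies. Note that $b_k\ge h^{2\nu+\iota}b$.

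*Case 1: $\Gamma\le h^{3\nu}b$.* Lemma 4.7(i) gives $|\psi(X_{\tau_0})|\ge C^{-1}b_k$. Outside a negligible set, the stochastic integral in (4.19) is at most $h^{-2\iota}\Gamma=o(b_k)$. The remainder is also $o(b_k)$. By (4.18), $\xi\le CR_k$, and $\xi$ vanishes after time $Ct_k$. The assumed bound (4.26) thus gives
$$\int_{\tau_0}^t|\kappa|\xi^{\beta-\delta}\le Ch_k^{\nu-\iota}b_k=o(b_k).$$
Hence $|\psi(X_t)|\ge C^{-1}b_k>hb$, and these trajectories do not end in $G$.

*Case 2: $\Gamma>h^{3\nu}b$.* Fix $x$ and condition on the Brownian path up to time $\tau_0$. By Lemma 4.7(i) we may restrict to the event $X^1_{\tau_0}\ge\hat R_k/2$. The function $\kappa$ is deterministic, so the first two terms on the right of (4.19) are then fixed. The third is Gaussian.

By (4.18), $\xi\ge C^{-1}R_k$ up to time $C^{-1}t_k$. The standard deviation is therefore at least
$$C^{-1}R_k\sqrt{\epsilon t_k}\ge C^{-1}h^{2\nu+\iota}\Gamma .$$
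If $X_t\in G$, the Gaussian lies in a given interval of length $Ch^{10\nu}\bar b\le Ch^{7\nu-5\iota}\Gamma$. This has probability at most $Ch^{5\nu-6\iota}\le h^{4\nu}$.

This proves (4.27) in both cases. Outside $G$ we have $|x|\ge r/h$, by (4.3). Hence (4.12) and (4.27) give
$$\sum_{\rm intermediate}\int\theta_k(t)|K|\le C(h^{3\nu}+h^\beta)\mu r^{-\delta}.$$
Adding (4.13) and (4.15), and multiplying by $c(t)$, we obtain
$$|\kappa(t)|\le Ch^{3\nu/2-\iota}\mu/t<h^\nu\mu/t$$
below a uniform threshold. □

### 4.6. Proof of Theorem 4.1

Take the data and the solution from Proposition 4.9. Then $\eta_0$ is admissible and satisfies (4.25).

To obtain smooth data, keep only the levels $k\le1/\epsilon$. Approximate each $\theta_k^0$ by a function in $C_0^\infty(U_k)$ with values in $[0,a_k]$, with $L^1$ error at most $\epsilon h_k^2a_kr_k^2$. For $k_1$ large, these data are admissible and satisfy (4.25). They also satisfy (1.3).

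Given $C_u$, let $t_*$ be as in Proposition 4.10. For large $n$, that proposition gives $\int_0^{t_n}|\kappa|\le Ch_n^\nu\mu_n\le\mu_n/2$ for all the regularized solutions in question. Fix such an $n\ge k_1$. Since $K\in L^2(\Omega)$ and $c$ is bounded on $[h_nt_n,t_n]$, estimate (4.24) yields
$$\frac{\mu_n}2\le\int_{h_nt_n}^{t_n}|\kappa^*-\kappa|\le C_n\|\eta^*-\eta\|_{L^2(Q)} .$$
This proves the first assertion, with $d=\mu_n/(2C_n)$.

Now let $\tilde\eta=\eta^*$ and $0\le s'\le s$. The triple $(\eta^*,y^*,0)$ has cost zero. Take $C_u=1$. A regularized triple either has $\|u\|_{L^2(V_{-s})}\ge1$, in which case $J_{s'}\ge C^{-1}\alpha$, or it has $J_{s'}\ge d^2/2$. □

**Open Issues.** The example uses the re-entrant corner to amplify the strain. It uses $y_0\notin V$ to make that strain dominate the effect of the control. We do not know whether $j_0^\epsilon\to j_0^0$ always holds when $y_0\in V$, or when $\Omega$ is smooth. Nor do we know whether, in the example, some other family satisfying (1.3) closes the gap. Corollary 3.2 applies in all of these cases.

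## References

[1] H. Abels, *On generalized solutions of two-phase flows for viscous incompressible fluids*, Interfaces Free Bound. 9 (2007), 31–65.

[2] Ľ. Baňas, M. Klein, A. Prohl, *Control of interface evolution in multiphase fluid flows*, SIAM J. Control Optim. 52 (2014), 2284–2318.

[3] J. Bedrossian, *Nonlinear echoes and Landau damping with insufficient regularity*, Tunis. J. Math. 3 (2021), 121–205.

[4] G. Ciampa, F. Rossi, *Vanishing viscosity in mean-field optimal control*, arXiv:2111.13015.

[5] M. Dauge, *Stationary Stokes and Navier–Stokes systems on two- or three-dimensional domains with corners. Part I*, SIAM J. Math. Anal. 20 (1989), 74–97.

[6] B. Desjardins, *Regularity results for two-dimensional flows of multiphase viscous fluids*, Arch. Rational Mech. Anal. 137 (1997), 135–158.

[7] R. J. DiPerna, P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math. 98 (1989), 511–547.

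[8] Y. Giga, S. Takahashi, *On global weak solutions of the nonstationary two-phase Stokes flow*, SIAM J. Math. Anal. 25 (1994), 876–893.

[9] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[10] W. Hu, *An approximating control design for optimal mixing by Stokes flows*, arXiv:1711.07052.

[11] A. Kiselev, V. Šverák, *Small scale creation for solutions of the incompressible two-dimensional Euler equation*, Ann. of Math. 180 (2014), 1205–1220.

[12] K. Kunisch, X. Lu, *Optimal control for multi-phase fluid Stokes problems*, RICAM Report 2008-28; Nonlinear Anal. 74 (2011), 585–599. Numbered statements refer to the report.

[13] C. Le Bris, P.-L. Lions, *Renormalized solutions of some transport equations with partially $W^{1,1}$ velocities and applications*, Ann. Mat. Pura Appl. 183 (2004), 97–130.

[14] X. Liao, R. Zimmermann, *Global-in-time well-posedness for the two-dimensional incompressible Navier–Stokes equations with freely transported viscosity coefficient*, arXiv:2409.06517.

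[15] J. Nash, *Continuity of solutions of parabolic and elliptic equations*, Amer. J. Math. 80 (1958), 931–954.

[16] A. Nouri, F. Poupaud, Y. Demay, *An existence theorem for the multi-fluid Stokes problem*, Quart. Appl. Math. 55 (1997), 421–435.

[17] J. Serrin, *On the interior regularity of weak solutions of the Navier–Stokes equations*, Arch. Rational Mech. Anal. 9 (1962), 187–195.
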